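# A SHORT PROOF OF CONSISTENCY FOR DOUBLE-SLICING ASSISTED DIMENSION REDUCTION WITH CENSORED DATA

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the main theorem of Ding, Qian and Wang (*Ann. Statist.* **48** (2020) 2132–2154). That theorem says that their DASH estimator recovers the central subspace of a right-censored survival time at an explicit rate and selects the active covariates consistently. We obtain the same rate and the same selection property from two observations. The reciprocal of the Kaplan–Meier estimator solves a linear equation that obeys a maximum principle, and the estimated censoring weights need to be accurate only on average over the sample. Beyond elementary facts, the proof uses only the inequalities of Bernstein, Hoeffding and Doob. It needs no condition on the covariate density. It also weakens a boundedness assumption which, read literally, prevents the number of covariates from growing.

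*MSC2020 subject classifications.* Primary 62N02; secondary 62G20, 62J07.

*Key words and phrases.* Central subspace, inverse probability weighting, Kaplan–Meier estimator, self-consistency, variable selection.

## 1. Introduction.

Sufficient dimension reduction is harder when the response is censored, because the correction for censoring itself depends on the covariates. Let $T\ge0$ be a survival time, $C\ge0$ a censoring time and $\mathbf X\in\mathbb R^p$ a covariate vector with mean $\boldsymbol\mu$ and covariance $\Sigma=(\sigma_{jk})$. The two times are independent given $\mathbf X$. One observes $n$ independent copies of $(\mathbf X,Y,\delta)$, where $Y=T\wedge C$ and $\delta=I(T\le C)$. The target is the central subspace $\mathcal S_{T|\mathbf X}$, the smallest column space of a matrix $\Gamma$ such that

$$T\perp\!\!\!\perp\mathbf X\mid\Gamma^T\mathbf X.\tag{1.1}$$

Ding, Qian and Wang (2020), henceforth DQW, estimate this space in two stages. A double-slicing (DS) stage estimates the larger space $\mathcal S_{(T,C)|\mathbf X}$. A local Kaplan–Meier (KM) estimator on the reduced covariates then supplies censoring weights for a second stage, whose output is the DASH estimator. Their main result, Theorem 4.2, gives the convergence rate of DASH and its selection consistency. Our purpose is to prove that theorem simply, together with the first-stage theorem on which it depends.

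## 2. Related work and contribution.

DASH combines sliced inverse regression (Li (1991)), double slicing (Li, Wang and Chen (1999)), sparse minimum discrepancy estimation (Qian, Ding and Cook (2019)) and the local KM estimator (Beran (1981)). The last ingredient is usually the costly one to analyze. Dabrowska (1989) and Ausset, Clémençon and Portier (2019) bound its error uniformly in time and in the covariate, using empirical process theory and a lower bound on the covariate density. Chen (2019) expands its logarithm and separates a distribution function problem from a regression problem, assuming Hölder continuous conditional densities.

The only earlier proof of the DASH theorem known to us is in the supplement to DQW. Their main text describes it as resting on preliminary propositions, a section of lemmas and two auxiliary theorems. The supplement was not available to us, so we cannot compare line by line, and routine steps may coincide. No result of DQW is used below.

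Our first simplification is to study $1/\hat S$, the reciprocal of the KM estimator, directly. It satisfies the self-consistency equation of Efron (1967), which is linear in $1/\hat S$; see also Satten and Datta (2001) and Strawderman and Baer (2023). A three-line maximum principle shows that this equation is stable. Up to a bias term, the true weights satisfy it with a martingale error, the martingale being the one familiar from Robins and Rotnitzky (1992). Cumulative hazards, Taylor remainders and entropy bounds therefore never appear. Related inequalities for the ordinary KM estimator are due to Gill (1983), Yang (1992) and Bitouzé, Laurent and Massart (1999). Our version lets the law being estimated vary across observations, as localization requires.

The second simplification is to bound the error of the weights in empirical mean square only. This takes a counting argument from distribution-free regression (Stone (1977), Devroye and Wagner (1980), Györfi et al. (2002), Chapter 5). It removes all uniformity in the covariate, and with it the density condition of DQW.

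Finally, one lemma handles all four penalized fits in the procedure. Its ideas are known. The cone argument is that of Bickel, Ritov and Tsybakov (2009) and van de Geer and Bühlmann (2009). Bunea, She and Wegkamp (2012) and He and Huang (2016) analyze the group lasso under a rank constraint, and the latter prove selection consistency by noting that deleting rows cannot increase rank.

Section 3 defines the estimators, Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 3. Methodology.

As in DQW, both central subspaces are assumed to exist, with bounded dimensions $d=\dim\mathcal S_{T|\mathbf X}$ and $d_1=\dim\mathcal S_{(T,C)|\mathbf X}$. The nonzero rows of their basis matrices are indexed by the active sets $\mathcal A_0$ and $\mathcal A_1$, of sizes $q$ and $q_1$. Since the first space lies in the second, $q\le q_1$. Follow-up ends at time $T_0$, so $C\le T_0$. We also take $P(T=C)=0$, which is implicit in the weighting identity (3.1) of DQW. Thus $Y<T_0$ whenever $\delta=1$.

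We write $\mathrm E_n$ for the average over the sample in use, which is either the whole sample or one half of it. Put $\|f\|_n^2=\mathrm E_nf^2$, $\bar{\mathbf X}=\mathrm E_n\mathbf X$ and $\hat\Sigma=\mathrm E_n(\mathbf X-\bar{\mathbf X})(\mathbf X-\bar{\mathbf X})^T$. For a matrix $B$ with rows $B_j$, let $\|B\|_{2,1}=\sum_j\|B_j\|$ and $\|B\|_{2,\infty}=\max_j\|B_j\|$, where $\|\cdot\|$ is the Euclidean norm. Let $\|B\|_{\max}$ be the largest absolute entry, and let $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The orthogonal projections onto the column space of $B$ and onto a subspace $\mathcal S$ are $\mathrm P_B$ and $\mathrm P_{\mathcal S}$.

### 3.1. *A common form for the two stages.*

Each stage uses indicators $I_1,\dots,I_m$ of disjoint slices, a weight $W$ and estimated weights $\hat W_i$. With $p_y=\mathrm EI_y$ and $\hat p_y=\mathrm E_nI_y$, let $U$ and $\hat U$ be the $p\times m$ matrices whose $y$th columns are

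$$p_y^{-1/2}\,\mathrm E\{WI_y(\mathbf X-\boldsymbol\mu)\}\quad\text{and}\quad\hat p_y^{-1/2}\,\mathrm E_n\{\hat WI_y(\mathbf X-\bar{\mathbf X})\}.\tag{3.1}$$

Given a dimension $d_*$, one minimizes

$$L(B)=\langle B,\hat\Sigma B\rangle-2\langle B,\hat U\rangle+\sum_{j=1}^p\ell_j\|B_j\|\quad\text{over }\operatorname{rank}B\le d_*.\tag{3.2}$$

Up to an additive constant, this is the criterion of DQW written in terms of $B=\Gamma\Phi$. Indeed, their constraint $\Phi\Phi^T=I_{d_*}$ gives $B$ and $\Gamma$ the same row norms and the same column space.

The minimization is carried out twice, as in Zou (2006). A pilot $\tilde B$ uses $\ell_j=\tilde\lambda$. The final estimate $\hat B$ uses $\ell_j=\lambda\|\tilde B_j\|^{-\rho}$, where an infinite penalty forces the row to vanish. Minimizers exist, because the columns of $\hat U$ lie in the range of $\hat\Sigma$ and the penalty is coercive. Any global minimizers may be chosen.

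### 3.2. *The DS and DASH estimators.*

The DS stage divides the range of $Y$ into $b_1$ intervals on $\{\delta=1\}$ and $b_0$ intervals on $\{\delta=0\}$. It takes $m=b_0+b_1$, $W=\hat W=1$, $d_*=d_1$ and tuning parameters $(\tilde\lambda_1,\lambda_1)$. Denote its matrix $U$ by $U_1$. Let $\hat\Gamma_1$ be an orthonormal basis of the column space of $\hat B$, and let $\hat{\mathcal A}_1$ index its nonzero rows.

For the second stage, the theory in DQW uses data splitting, a uniform kernel and leave-one-out estimation. Accordingly, $\hat\Gamma_1$ is computed from the first half of the data and the second stage from the other half. For $i$ in the second half and a bandwidth $h$, let

$$J_i=\{k\ne i\text{ in the second half}:\|\hat\Gamma_1^T(\mathbf X_k-\mathbf X_i)\|\le h\}.$$

The local KM estimator of $S(t\mid\mathbf X_i)$, where $S(t\mid\mathbf x)=P(C>t\mid\mathbf X=\mathbf x)$, is

$$\hat S(t\mid\mathbf X_i)=\prod_{s\le t}\left(1-\frac{\#\{k\in J_i:Y_k=s,\ \delta_k=0\}}{\#\{k\in J_i:Y_k\ge s\}}\right).\tag{3.3}$$

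The product runs over the distinct censoring times observed in $J_i$, so any ties are grouped in the usual way.

The second stage uses $m=b$ slices $\{Y\in\mathcal H_y\}$, dimension $d_*=d$, tuning parameters $(\tilde\lambda,\lambda)$ and weights

$$W=\delta/S(Y\mid\mathbf X),\qquad\hat W_i=\delta_i/\hat S(Y_i\mid\mathbf X_i).$$

We read $1/0$ as $0$, which leaves the estimator of DQW unchanged whenever it is defined. Denote this stage's matrix $U$ by $U_c$. Its output is the DASH basis $\hat\Gamma_0$, with selected set $\hat{\mathcal A}_0$. Other readings of these conventions are covered in Remark A.1.

Put $\tilde U_1=\Sigma^{-1}U_1$ and $\tilde U_c=\Sigma^{-1}U_c$. Like DQW, we work throughout under

$$\operatorname{Span}(\tilde U_1)=\mathcal S_{(T,C)|\mathbf X},\qquad\operatorname{Span}(\tilde U_c)=\mathcal S_{T|\mathbf X}.\tag{3.4}$$

REMARK 3.1. The inclusions $\supseteq$ in (3.4) are the coverage assumptions of DQW. The inclusions $\subseteq$ follow, as in Li (1991), from their linearity condition (A1): for a basis $G$ of either space, $\mathrm E(\mathbf X-\boldsymbol\mu\mid G^T\mathbf X)=AG^T(\mathbf X-\boldsymbol\mu)$ for some $A$. Taking covariances with $G^T\mathbf X$ gives $A=\Sigma G(G^T\Sigma G)^{-1}$. Hence the columns of $U$ lie in $\operatorname{Span}(\Sigma G)$ whenever each $\mathrm E(WI_y\mid\mathbf X)$ is a function of $G^T\mathbf X$. This holds in the first stage because $I_y$ is a function of $(T,C)$. It holds in the second because $\mathrm E(WI_y\mid T,\mathbf X)=I(T\in\mathcal H_y,\,T<T_0)$. Condition (A1) has no other use.

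## 4. Theoretical results.

We write $\lesssim$ for inequality up to a nonrandom constant independent of $n$, and "w.h.p." for "with probability tending to one." Set

$$\bar p=\max(p,n),\quad\bar b=\max(b_0,b_1),\quad\eta=\sqrt{\log\bar p/n},\quad r_n=(\bar b+q_1^{1/2})q_1^{1/2}\eta.$$

Conditions and theorems are numbered as in DQW.

### 4.1. *DS estimator.*

The first stage requires the following conditions.

- **(A2)** Every DS slice has probability $\gtrsim1/\bar b$.
- **(A3)** For some $c_1>0$, $P(|X_j-\mu_j|>t)\le2e^{-c_1t^2}$ for all $j$ and $t>0$.
- **(A4)** $\max_j\sigma_{jj}\lesssim1$, and $\lambda_{\min}(\Sigma)\ge\sigma_*$ for a constant $\sigma_*>0$.
- **(A5)** The smallest nonzero singular value of $\tilde U_1$ is $\gtrsim1$.
- **(A6)** Every nonzero row of $\tilde U_1$ has norm at least $a_1=(c_{u1}n^{-\tau_1})^{1/2}$, where $c_{u1}>0$ and $0\le\tau_1<1$.
- **(A7)** $(\bar b^2q_1+q_1^2)\log\bar p\lesssim n^{1-\zeta_1}$ for some $\zeta_1\in(\tau_1,1)$.

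**THEOREM 4.1.** *Assume* (A2)–(A7) *and* $\rho(\zeta_1-\tau_1)\ge1-\zeta_1$. *Let*

$$\tilde\lambda_1=(C_1\bar b+C_2q_1^{1/2})\eta,\qquad\lambda_1=\tilde\lambda_1(a_1/2)^\rho,$$

*where* $C_1,C_2$ *are sufficiently large constants. Then w.h.p.*

$$\|\mathrm P_{\hat\Gamma_1}-\mathrm P_{\mathcal S_{(T,C)|\mathbf X}}\|_F\lesssim r_n\quad\text{and}\quad\hat{\mathcal A}_1=\mathcal A_1.$$

### 4.2. *DASH estimator.*

Abbreviate $\mathrm P=\mathrm P_{\mathcal S_{(T,C)|\mathbf X}}$, and define

$$\xi_n=b^{1/2}\eta^{2/(2+d_1)}+b^{1/2}r_n+b\eta.$$

The second stage requires the following further conditions.

- **(B)** For a constant $K$, $\|\mathrm P\mathbf X\|\le K$ and $\lambda_{\max}(\Sigma_{\mathcal A_1\mathcal A_1})\le K^2$.
- **(C1)** $P(T\ge C\ge t\mid\mathbf X)\ge\tau_0$ for $t\in[0,T_0]$ and a constant $\tau_0>0$.
- **(C2)** $\sup_{t\le T_0}|S(t\mid\mathbf x)-S(t\mid\mathbf x')|\lesssim\|\mathrm P(\mathbf x-\mathbf x')\|$ on the support of $\mathbf X$.
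- **(C4)** $\min_yP(Y\in\mathcal H_y)\gtrsim1/b$.
- **(C5)** The smallest nonzero singular value of $\tilde U_c$ is $\gtrsim1$. Every nonzero row has norm at least $a_2=(c_{u2}n^{-\tau_2})^{1/2}$, where $c_{u2}>0$ and $0\le\tau_2<1$.
- **(C6)** $q\xi_n^2\lesssim n^{-\zeta_2}$ for some $\zeta_2\in(\tau_2,1)$.

**THEOREM 4.2.** *In addition to the hypotheses of Theorem* 4.1, *assume* (B), (C1), (C2), (C4)–(C6) *and* $\rho(\zeta_2-\tau_2)\ge1-\zeta_2$. *Let*

$$h\asymp(\log\bar p/n)^{1/(2+d_1)},\qquad\tilde\lambda=2c_0\xi_n,\qquad\lambda=\tilde\lambda(a_2/2)^\rho,$$

*where* $c_0$ *is a sufficiently large constant. Then w.h.p.* $\hat{\mathcal A}_0=\mathcal A_0$ *and*

$$\|\mathrm P_{\hat\Gamma_0}-\mathrm P_{\mathcal S_{T|\mathbf X}}\|_F\lesssim(bq)^{1/2}\Big(\frac{\log\bar p}{n}\Big)^{\frac1{2+d_1}}+(\bar bq_1^{1/2}+q_1+b^{1/2})\Big(\frac{bq\log\bar p}{n}\Big)^{1/2}.\tag{4.1}$$

The right side of (4.1) equals $q^{1/2}\xi_n$. The rates and tuning formulas in both theorems are those of DQW, and (C6) is equivalent to their two growth conditions. Three of their hypotheses are not needed: the density condition (C3), the within-slice tail bounds in (A3), and the part of (C2) that concerns the law of $T$.

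REMARK 4.1. DQW assume $\|\mathbf X\|\le K$, which implies (B). Together with (A4), their assumption gives $p\sigma_*\le\operatorname{tr}\Sigma\le K^2$, so it keeps $p$ bounded. Condition (B) admits the intended regime, in which $p$ grows exponentially and $q_1$ diverges. For example, let $\mathbf X=\mathbf Z+(I-\mathrm P)\mathbf G$, with $\mathbf Z$ uniform on the unit ball of $\mathcal S_{(T,C)|\mathbf X}$ and $\mathbf G$ an independent standard normal vector. Then (A1), (A3), (A4) and (B) hold for all $p$ and $q_1$.

### 4.3. *Local KM estimator.*

The following finite-sample bound is all that we need to know about (3.3).

**PROPOSITION 4.1.** *Let* $T_1,C_1,\dots,T_N,C_N$ *be independent nonnegative variables with* $P(T_k=C_k)=0$ *and* $P(T_k\wedge C_k\ge T_0)\ge\tau_0$. *Let* $S_k(t)=P(C_k>t)$, *and let* $\hat S$ *be the product* (3.3) *formed from these* $N$ *pairs. For any function* $S:[0,T_0)\to[\tau_0,1]$, *put*

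$$\varepsilon=\frac1N\sum_{k=1}^N\sup_{t<T_0}|S_k(t)-S(t)|,$$

*with* $\varepsilon=0$ *if* $N=0$. *Then almost surely*

$$\sup_{t<T_0}\Big|\frac1{\hat S(t)}-\frac1{S(t)}\Big|\le\frac{4\varepsilon}{\tau_0^3}+R,$$

*where* $R\ge0$ *satisfies* $\mathrm ER^2\le c/(N+1)$ *and* $c$ *depends only on* $\tau_0$.

## 5. Concluding remarks.

The consistency of DASH reduces to a standard bound for penalized least squares and a mean square bound for the censoring weights. The same proof sharpens the rate when the coordinates of $\mathbf X$ are uniformly bounded, as they are in DQW. Applying Cauchy–Schwarz within each slice then bounds the first term of (A.8), in norm over $y$, by a constant times $\|\hat W-W\|_n$. In that case Theorem 4.2 holds with $\xi_n$ replaced throughout by $\eta^{2/(2+d_1)}+r_n+b\eta$. We have not revisited the further results of DQW on approximate sparsity and on the conditional distribution of $T$.

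## APPENDIX: PROOFS

We use three classical inequalities.

- *Hoeffding.* An average of $N$ independent $[0,1]$-valued variables falls below its mean by $t$ or more with probability at most $e^{-2Nt^2}$.
- *Bernstein.* Let $V$ be a product of two variables with bounded sub-Gaussian norms. An average of $N$ independent copies of $V$ differs from $\mathrm EV$ by more than $t\in(0,1]$ with probability at most $2e^{-cNt^2}$, where $c>0$ depends only on the bound (Vershynin (2018), Lemma 2.7.7 and Corollary 2.8.3).
- *Doob.* A right-continuous martingale satisfies $\mathrm E\sup_{s\le t}M(s)^2\le4\mathrm EM(t)^2$.

### A.1. *Proof of Proposition 4.1.*

If $N=0$, then $\hat S=1$ and we take $R=1/\tau_0$. Let $N\ge1$. All times and suprema below range over $[0,T_0)$. Define the linear operator

$$(\mathcal Vf)(t)=\frac1N\sum_kI(C_k>T_k\wedge t)\,f(T_k\wedge t)=H(t)f(t)+D(t),$$

where

$$H(t)=\frac1N\sum_kI(Y_k>t),\qquad D(t)=\frac1N\sum_k\delta_kI(Y_k\le t)f(Y_k).$$

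Let $\mathcal E$ be the event that at least $\tau_0N/2$ of the $Y_k$ are at least $T_0$. On $\mathcal E$ we have $H\ge\tau_0/2$ and $\hat S>0$.

*Self-consistency.* On $\mathcal E$,

$$\mathcal V(1/\hat S)\equiv1.\tag{A.1}$$

The left side starts at $1$ and can change only at an observed time $s$. Suppose $n_s$ subjects have $Y_k\ge s$, and $c_s$ of them are censored at $s$. These subjects contribute $n_s/\hat S(s-)$ to the sum just before $s$, and $(n_s-c_s)/\hat S(s)$ at $s$. The two values are equal by (3.3), and the other terms do not change.

*Maximum principle.* For every $f$,

$$\sup|Hf|\le2\sup|\mathcal Vf|.\tag{A.2}$$

If a fraction $g$ of the subjects is observed to fail at $s$, then

$$D(s)=D(s-)+gf(s),\qquad(\mathcal Vf)(s)=D(s-)+\{g+H(s)\}f(s).$$

So $D(s)$ lies between $D(s-)$ and $(\mathcal Vf)(s)$. Since $D$ starts at $0$, induction over its jumps gives $\sup|D|\le\sup|\mathcal Vf|$. Now (A.2) follows from $Hf=\mathcal Vf-D$.

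*Martingale.* Let

$$M(t)=\frac1N\sum_k\left\{\frac{I(C_k>T_k\wedge t)}{S_k(T_k\wedge t)}-1\right\}.$$

The process $I(C_k>t)/S_k(t)$ is a right-continuous martingale with mean $1$, because $P(C_k>t\mid C_k>s)=S_k(t)/S_k(s)$ for $s\le t$. Its second moment is at most $1/\tau_0$. Given $T_1,\dots,T_N$, the process $M$ is a centered average of these independent martingales, each stopped at a fixed time. Doob's inequality therefore gives $\mathrm E\sup M^2\le4/(N\tau_0)$. Since $S,S_k\ge\tau_0$, we also have

$$|\mathcal V(1/S)-1-M|\le\varepsilon/\tau_0^2.\tag{A.3}$$

Apply (A.2) to $f=1/S-1/\hat S$. By (A.1) and (A.3), on $\mathcal E$,

$$\sup|f|\le\frac4{\tau_0}\Big(\sup|M|+\frac{\varepsilon}{\tau_0^2}\Big).$$

Off $\mathcal E$ a crude bound suffices. The numerator of each factor $(n_s-c_s)/n_s$ of $\hat S$ is at least the denominator of the next. Thus $\hat S(t)$ is either $0$ or at least $1/N$, and $\sup|f|\le N+1/\tau_0$. Take

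$$R=4\tau_0^{-1}\sup|M|+(N+\tau_0^{-1})I(\mathcal E^c).$$

Hoeffding's inequality gives $P(\mathcal E^c)\le e^{-N\tau_0^2/2}$, so $\mathrm ER^2\le c/(N+1)$. $\square$

### A.2. *Two lemmas.*

Both lemmas concern the generic stage of Section 3.1. Let $B^*=\Sigma^{-1}U$ have rank $d_*$, and let $\mathcal A$ index its $s\ge1$ nonzero rows. Put $\Psi=\hat U-\hat\Sigma B^*$.

**LEMMA A.1.** *Assume* (A4). *Suppose that the smallest nonzero singular value of* $B^*$ *is* $\gtrsim1$ *and that its nonzero rows have norm at least* $a\asymp n^{-\tau/2}$. *Let* $0\le\tau<\zeta<1$, $\rho(\zeta-\tau)\ge1-\zeta$ *and*

$$\tilde\lambda\gtrsim\eta,\qquad s^{1/2}\tilde\lambda\lesssim n^{-\zeta/2},\qquad\lambda=\tilde\lambda(a/2)^\rho.$$

*For all large* $n$, *on the event*

$$\|\Psi\|_{2,\infty}\le\tilde\lambda/4,\qquad32s\|\hat\Sigma-\Sigma\|_{\max}\le\sigma_*,\tag{A.4}$$

*the nonzero rows of* $\hat B$ *are exactly those in* $\mathcal A$, *and* $\|\mathrm P_{\hat B}-\mathrm P_{B^*}\|_F\lesssim s^{1/2}\tilde\lambda$.

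PROOF. *Estimation.* Let $B$ minimize (3.2) for any penalties with $\ell_j\le\tilde\lambda$ on $\mathcal A$ and $\ell_j\ge\tilde\lambda$ off $\mathcal A$. Put $\Delta=B-B^*$. From $L(B)\le L(B^*)$ and (A.4),

$$0\le\langle\Delta,\hat\Sigma\Delta\rangle\le2\langle\Delta,\Psi\rangle+\tilde\lambda\|\Delta_{\mathcal A}\|_{2,1}-\tilde\lambda\|\Delta_{\mathcal A^c}\|_{2,1}\le\frac{\tilde\lambda}2\big(3\|\Delta_{\mathcal A}\|_{2,1}-\|\Delta_{\mathcal A^c}\|_{2,1}\big).$$

Hence $\|\Delta\|_{2,1}\le4\|\Delta_{\mathcal A}\|_{2,1}\le4s^{1/2}\|\Delta\|_F$, and so

$$\frac{\sigma_*}2\|\Delta\|_F^2\le\langle\Delta,\Sigma\Delta\rangle-\|\hat\Sigma-\Sigma\|_{\max}\|\Delta\|_{2,1}^2\le\langle\Delta,\hat\Sigma\Delta\rangle\le\frac32s^{1/2}\tilde\lambda\|\Delta\|_F.$$

With $e_n=3s^{1/2}\tilde\lambda/\sigma_*$, it follows that

$$\|\Delta\|_F\le e_n,\qquad\langle\Delta,\hat\Sigma\Delta\rangle\lesssim s\tilde\lambda^2.\tag{A.5}$$

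*Selection.* The hypotheses give $\rho>0$, $e_n/a\to0$ and $s\lesssim n^{-\zeta}/\eta^2\le n^{1-\zeta}/\log n$. Therefore

$$\kappa_n:=\{a/(2e_n)\}^\rho\gtrsim n^{(1-\zeta)/2},\qquad\kappa_n/s^{1/2}\to\infty.\tag{A.6}$$

The pilot satisfies (A.5), so for large $n$ we have $\|\tilde B_j\|\ge a/2$ on $\mathcal A$ and $\|\tilde B_j\|\le e_n$ off $\mathcal A$. The adaptive penalties thus obey $\ell_j\le\tilde\lambda$ on $\mathcal A$ and $\ell_j\ge\kappa_n\tilde\lambda\ge\tilde\lambda$ off $\mathcal A$. Hence (A.5) also holds for $\Delta=\hat B-B^*$, and no row of $\hat B$ in $\mathcal A$ vanishes.

Suppose $\hat B_j\ne0$ for some $j\notin\mathcal A$. Multiplying this row by $t>0$ preserves the rank, so the derivative of $L$ in $t$ vanishes at $t=1$:

$$2\langle\hat B_j,(\hat\Sigma\Delta-\Psi)_j\rangle+\ell_j\|\hat B_j\|=0.$$

By Cauchy–Schwarz, (A4), (A.4) and (A.5),

$$\kappa_n\tilde\lambda\le\ell_j\le2\hat\Sigma_{jj}^{1/2}\langle\Delta,\hat\Sigma\Delta\rangle^{1/2}+\tilde\lambda/2\lesssim s^{1/2}\tilde\lambda.$$

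This contradicts (A.6) for large $n$.

*Subspace.* We have $\operatorname{rank}\hat B\le\operatorname{rank}B^*$, $(I-\mathrm P_{\hat B})\hat B=0$ and $\mathrm P_{B^*}=B^*(B^*)^+$, where $^+$ denotes the pseudoinverse. Thus

$$\|\mathrm P_{\hat B}-\mathrm P_{B^*}\|_F^2\le2\operatorname{tr}\{(I-\mathrm P_{\hat B})\mathrm P_{B^*}\}=2\|(I-\mathrm P_{\hat B})\Delta(B^*)^+\|_F^2\lesssim e_n^2.\qquad\square$$

**LEMMA A.2.** *Assume* (A3), (A4), $0\le W\lesssim1$, $\min_yp_y\gtrsim1/m$ *and* $m\eta\to0$. *Then w.h.p., simultaneously for all values of the* $\hat W_i$,

$$\|\hat\Sigma-\Sigma\|_{\max}\lesssim\eta,\qquad\|\Psi\|_{2,\infty}\lesssim(m+s^{1/2})\eta+m^{1/2}\|\hat W-W\|_n.$$

PROOF. We may take $\boldsymbol\mu=0$. The $O(\bar p)$ variables $1,X_j,I_y,WI_y$ are uniformly sub-Gaussian. By Bernstein's inequality and a union bound, w.h.p. every product $V$ of two of them satisfies $|\mathrm E_nV-\mathrm EV|\lesssim\eta$. This gives the bound on $\hat\Sigma$. It also gives $|\hat p_y/p_y-1|\lesssim m\eta\to0$, so $\hat p_y^{-1/2}\lesssim m^{1/2}$.

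Cauchy–Schwarz within each slice shows that, for every $v\in\mathbb R^p$,

$$\|U^Tv\|^2\le\sum_y\mathrm E\{W^2I_y(v^T\mathbf X)^2\}\lesssim v^T\Sigma v.\tag{A.7}$$

By (A4), the rows of $U$ therefore have bounded norm, and $B^*$ has bounded operator norm. Since only $s$ rows of $B^*$ are nonzero, $\|(\hat\Sigma-\Sigma)B^*\|_{2,\infty}\lesssim s^{1/2}\eta$.

Next write

$$\begin{aligned}\hat U_{jy}-U_{jy}={}&\hat p_y^{-1/2}\,\mathrm E_n\{(\hat W-W)I_y(X_j-\bar X_j)\}\\&+\hat p_y^{-1/2}\big[\mathrm E_n\{WI_y(X_j-\bar X_j)\}-\mathrm E(WI_yX_j)\big]\\&+\{(p_y/\hat p_y)^{1/2}-1\}U_{jy},\end{aligned}\tag{A.8}$$

and take Euclidean norms over $y$. Bounding that norm by the sum of absolute values, the first term contributes at most a constant times

$$m^{1/2}\mathrm E_n\{|\hat W-W||X_j-\bar X_j|\}\le m^{1/2}\hat\Sigma_{jj}^{1/2}\|\hat W-W\|_n.$$

The second term has $m$ entries of size $O(m^{1/2}\eta)$, so it contributes $O(m\eta)$. The third also contributes $O(m\eta)$. The lemma follows from $\Psi=(\hat U-U)-(\hat\Sigma-\Sigma)B^*$. $\square$

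### A.3. *Proof of Theorem 4.1.*

Here $B^*=\tilde U_1$, $s=q_1$, $m\asymp\bar b$ and $\hat W=W=1$. Condition (A7) gives $r_n\lesssim n^{-\zeta_1/2}$, and hence $\bar b\eta\to0$ and $q_1\eta\to0$. The constants in Lemma A.2 do not depend on the tuning parameters, so (A.4) holds w.h.p. for $\tilde\lambda_1$ once $C_1,C_2$ are large. Since $q_1^{1/2}\tilde\lambda_1\asymp r_n$, Lemma A.1 and (3.4) finish the proof. $\square$

### A.4. *Proof of Theorem 4.2.*

All sample averages now refer to the second half. The main step is to show that, w.h.p.,

$$\|\hat W-W\|_n\lesssim h+r_n.\tag{A.9}$$

Let $\mathcal G$ be the $\sigma$-field generated by the first half and all the covariates, and write $\hat{\mathrm P}=\mathrm P_{\hat\Gamma_1}$. We work on the event where the conclusions of Theorem 4.1 hold and $\|\hat\Sigma-\Sigma\|_{\max}\lesssim\eta$. This event belongs to $\mathcal G$, and its probability tends to one. Put

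$$N_i=|J_i|,\qquad Z_i=\hat\Gamma_1^T(\mathbf X_i-\bar{\mathbf X}),\qquad u_i=\|(\hat{\mathrm P}-\mathrm P)(\mathbf X_i-\bar{\mathbf X})\|.$$

The matrix $\hat{\mathrm P}-\mathrm P$ vanishes outside $\mathcal A_1\times\mathcal A_1$, so (B) gives

$$\|u\|_n^2\le\big(K^2+q_1\|\hat\Sigma-\Sigma\|_{\max}\big)\|\hat{\mathrm P}-\mathrm P\|_F^2\lesssim r_n^2.\tag{A.10}$$

A ball of radius $v\ge h$ in $\mathbb R^{d_1}$ splits into $O((v/h)^{d_1})$ cells of diameter at most $h$. If $Z_i$ lies in a cell, then $N_i+1$ is at least the number of sample points in that cell. Each cell thus contributes at most $1$ to the following sum, and for every center $z$,

$$\sum_{i:\|Z_i-z\|\le v}\frac1{N_i+1}\lesssim(v/h)^{d_1}.\tag{A.11}$$

Given $\mathcal G$, the times $T_k,C_k$ of the second half are independent. By (C1), Proposition 4.1 applies to the subjects in $J_i$ with $S=S(\cdot\mid\mathbf X_i)$. Since $Y_i<T_0$ when $\delta_i=1$, it yields

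$$|\hat W_i-W_i|\lesssim\varepsilon_i+R_i,\qquad\mathrm E(R_i^2\mid\mathcal G)\lesssim1/(N_i+1).$$

*Bias.* For $k\in J_i$ we have $\|\mathrm P(\mathbf X_k-\mathbf X_i)\|\le h+u_i+u_k$. By (C2) and Jensen's inequality,

$$\varepsilon_i^2\lesssim h^2+u_i^2+\frac1{N_i+1}\sum_{k\in J_i}u_k^2.$$

Sum over $i$. By (A.11) with $z=Z_k$ and $v=h$, each $u_k^2$ receives a bounded total coefficient. Hence (A.10) gives $\|\varepsilon\|_n\lesssim h+r_n$.

*Variance.* Let $\omega=(\log\bar p)^{1/(2+d_1)}$, so that $\omega\to\infty$ and $nh^{2+d_1}\asymp\omega^{2+d_1}$. If $u_i\le\omega$, then $\|Z_i\|\le2K+\omega$ by (B), and these indices are covered by (A.11) with $z=0$. By (A.10), the remaining indices form a fraction $\lesssim r_n^2/\omega^2$ of the sample. Therefore

$$\mathrm E(\|R\|_n^2\mid\mathcal G)\lesssim\frac{\omega^{d_1}}{nh^{d_1}}+\frac{r_n^2}{\omega^2}\asymp\frac{h^2+r_n^2}{\omega^2}.$$

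By Markov's inequality, $\|R\|_n\le h+r_n$ w.h.p. This proves (A.9).

*Conclusion.* Take $B^*=\tilde U_c$, $s=q$ and $m=b$. We have $W\le1/\tau_0$ by (C1), $b\eta\le\xi_n\to0$ by (C6), and $q\eta\le r_n\to0$. Lemma A.2 and (A.9) give, w.h.p.,

$$\|\Psi\|_{2,\infty}\lesssim(b+q^{1/2})\eta+b^{1/2}(h+r_n)\lesssim\xi_n,$$

with a constant that does not depend on $c_0$. So (A.4) holds w.h.p. when $c_0$ is large. Conditions (C5) and (C6) supply the other hypotheses of Lemma A.1. That lemma and (3.4) give $\hat{\mathcal A}_0=\mathcal A_0$ and (4.1). $\square$

REMARK A.1. The proof accommodates other readings of the conventions in Section 3.2.

(i) Observation $i$ may be kept in its own risk sets. Proposition 4.1 is uniform in $t$, so the proof is unchanged if $i\in J_i$.

(ii) The factor $\hat\Gamma_1$ in $\hat B=\hat\Gamma_1\hat\Phi_1$ need not be orthonormalized. By (A5), (A.5) and (A.7), its singular values lie w.h.p. between two positive constants, so only constants change.

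(iii) Suppose that w.h.p. every set $\{\mathbf x':\|\hat\Gamma_1^T(\mathbf x'-\mathbf x)\|\le h\}$, with $\mathbf x$ in the support, has probability $\gtrsim h^{d_1}$. This is the property that a density condition such as (C3) of DQW is meant to supply. The chance that some $J_i$ contains no subject with $Y_k\ge T_0$ is then at most $n\exp(-cnh^{d_1})+o(1)\to0$. Hence w.h.p. no uncensored observation has a zero denominator.

(iv) Under the assumption in (iii) and $\|\mathbf X\|\le K$, the averages in (3.1) may run over all $n$ observations. For $i$ in the first half, (C2) gives $\varepsilon_i\lesssim h+r_n$ directly. Given the first half, $N_i$ is binomial, so $1/(N_i+1)$ has conditional mean $\lesssim1/(nh^{d_1})=o(h^2)$. Thus (A.9) holds on that half too, and Lemma A.2 places no independence requirement on $\hat W$.
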